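\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\A}{\vec{A}}
\newcommand{\B}{\vec{B}}
\newcommand{\Cm}{\vec{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cheb}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Short Proofs for Second Order Sequence Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marginally stable linear dynamical system can be predicted from a short window of past inputs and outputs if its eigenvalues keep an angle $\delta$ from the negative real axis. Marsden and Hazan \cite{mh26} proved that the Vovk--Azoury--Warmuth (VAW) forecaster, with a window of length $O(\delta^{-2}\log T)$, has total squared error $O(\delta^{-4}\log^2T)$. Their proof rests on the theory of Faber polynomials for circular sectors.

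We replace that theory by one rescaled Chebyshev polynomial and a one-line trigonometric inequality. This also improves the error to $O(\delta^{-3}\log^2T)$, using a window four times as long. A second short argument, also given from scratch, removes the factor four and proves their theorem with its exact window length.
\end{abstract}

\section{Introduction}

The output of a marginally stable system may depend on inputs from the whole past, so it is not evident that a short window suffices to predict it. Consider real scalar inputs and outputs related by
\begin{equation}\label{eqn:lds}
\vec h_t=\A\vec h_{t-1}+\B u_t,\qquad y_t=\Cm\vec h_t ,
\end{equation}
with all signals zero for $t<0$. The following assumptions and notation, taken from \cite{mh26}, hold throughout. Up to the horizon $T$ we have $|u_t|\le1$ and $|y_t|\le Y$, where $Y\ge1$. The matrix $\A=\vec P\Lambda\vec P^{-1}$ is diagonalizable, and for some $\delta\in(0,\pi)$ its eigenvalues lie in the wedge
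\[
W_{\pi-\delta}=\{z\in\mathbb C:\ |z|\le1,\ |\arg z|\le\pi-\delta\},
\]
which includes the origin. Put
\[
\kappa=\|\vec P\|_2\|\vec P^{-1}\|_2,\qquad
L=1+T(1+\kappa\|\Cm\|_2\|\B\|_2),\qquad
N=\Big\lceil\frac{\pi^2}{\delta^2}\log(4T^2L)\Big\rceil .
\]
Constants in $O(\cdot)$ are absolute.

The main result of \cite{mh26} is that VAW with memory $N$ has cumulative squared error $O(Y^2\delta^{-4}\log^2(TYL))$. The difficult step is to find a monic polynomial that is exponentially small on the wedge and has at most exponentially large coefficients. The original proof uses three ingredients for this:
\begin{enumerate}
\item the exterior conformal map and transfinite diameter of a sector, quoted from \cite{cs87};
\item a uniform bound on the sector's Faber polynomials, quoted from \cite{gho92};
\item a separate coefficient estimate, by a Chebyshev expansion and changes of variable.
\end{enumerate}
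We prove the result without quoting the first two and without the third.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Proof} & \textbf{Memory} & \textbf{Error} & \textbf{Tools for the polynomial}\\ \hline
Marsden and Hazan \cite{mh26} & $N$ & $\delta^{-4}$ & Sector theory of \cite{cs87,gho92}\\ \hline
Corollary~\ref{cor:cheb} & $4N$ & $\delta^{-3}$ & Trigonometry\\ \hline
Corollary~\ref{cor:main} & $N$ & $\delta^{-3}\log(4\pi/\delta)$ & Open mapping theorem, Cauchy estimate\\ \hline
\end{tabular}
\caption{Cumulative error bounds, omitting the common factor $O(Y^2\log^2(TYL))$.}
\end{table}

\subsection{Our Results}

\paragraph{An Explicit Polynomial for the Wedge:}
Lemma~\ref{lem:cheb} gives the required polynomial in closed form, as a power of $z$ times a rescaled Chebyshev polynomial. Both its size on the wedge and its coefficients can be read from the formula. In degree $n$ the coefficients are $O(e^{n\delta/3})$, compared with $100^n$ in \cite{mh26}. This saves a factor $1/\delta$ in the error (Corollary~\ref{cor:cheb}).

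\paragraph{The Exact Memory Length:}
Lemma~\ref{lem:sharp} obtains the decay exponent $\delta^2/\pi^2$ of \cite{mh26} from the fact that a principal logarithm has imaginary part at most $\pi$ in absolute value. It gives the main theorem of \cite{mh26} with memory exactly $N$ (Corollary~\ref{cor:main}). The two lemmas are independent, and each corollary needs only one of them.

\subsection{Tightness and the Role of the Constant}

The exponent $\delta^2/\pi^2$ leaves no room for a constant-factor loss. A monic polynomial of degree $n$ has supremum at least $\rho^n$ on a compact set of capacity $\rho$ \cite{ransford}, and the wedge has $\log(1/\rho)=\delta^2/\pi^2+O(\delta^4)$ \cite{cs87}. Matching this exponent for small $\delta$ therefore takes a nearly extremal polynomial, whereas matching its order does not. This is why there are two lemmas. Neither fact is used in the proofs.

\subsection{Related Work}

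The use of a small monic polynomial to compress the memory of a system is Universal Sequence Preconditioning \cite{usp}. Its combination with VAW \cite{aw01,vovk01} is due to \cite{mh26}. Theorem~\ref{thm:reduction} is their reduction, reproved here for completeness. Ran-Milo, Assos and Hazan \cite{rah26} have since applied VAW to more general systems, with bounds that depend on the number of hard modes rather than on an angular gap. We know of no proof of the wedge theorem other than that of \cite{mh26}.

\paragraph{Band-Limited Prediction.}
Chebyshev polynomials in $z+1/z$ are a classical source of polynomials that are small on an arc of the unit circle. The closest use to ours is by Romanov and Ordentlich \cite{ro19}, who predict band-limited signals with them. Lemma~\ref{lem:cheb} starts from the same polynomial. What we add is that, after lengthening the arc and multiplying by a power of $z$, the bound holds on the solid wedge. The estimate is a form of the standard Bernstein ellipse bound.

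\paragraph{Faber Polynomials.}
The objects in Lemma~\ref{lem:sharp} are classical. The function $f$ in its proof is the sector map of Coleman and Smith \cite{cs87} in other coordinates, and the polynomial is the Faber polynomial without its constant term. Estimating such polynomials through an argument function goes back to Pommerenke \cite{pom65}. Our contribution there is the short verification. We only check that $f$ omits certain values, so we need neither its injectivity, nor its exact image, nor the notion of capacity.

\section{Theoretical Results Overview}

\subsection{Overview of the Preconditioning Identity}

Let $p(z)=\sum_{i=0}^nc_iz^{n-i}$ be real with $c_0=1$. Substituting $y_t=\sum_{s\ge0}\Cm\A^s\B u_{t-s}$ and collecting the coefficient of each input gives the identity of \cite{usp}:
\begin{equation}\label{eqn:usp}
\sum_{i=0}^nc_iy_{t-i}=\sum_{s=0}^t\theta_su_{t-s},
\qquad
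\theta_s=\sum_{i=0}^{\min(s,n)}c_i\Cm\A^{s-i}\B .
\end{equation}
For $s\ge n$ we have $\theta_s=\Cm\,p(\A)\A^{s-n}\B$. If $p$ is small on the spectrum, old inputs thus have little weight, and $y_t$ is nearly a linear function of $2n$ recent values. VAW competes with that function at a cost logarithmic in its coefficients.

\subsection{Contribution One: From an Arc to the Wedge}

Write $z=e^{2i\zeta}$. The map $z\mapsto\sin\zeta$ sends the circular edge of the wedge into a real interval $[-\sigma,\sigma]$ with $\sigma<1$. There the Chebyshev polynomial $\Cheb_{2k}(\sin\zeta/\sigma)$ is bounded by $1$, while its leading coefficient in $z$ has size $\sigma^{-2k}/2$. Inside the disk it grows. We choose $\sigma$ with enough slack that it is at most $|z|^{-2k}$ on the wedge, and then multiply by $z^{2k}$.

\subsection{Contribution Two: A Bounded Logarithm}

Let $f$ be analytic in the unit disk with $f(0)=0$. The coefficient of $w^n$ in $\log(1+zf(w))$ is a polynomial in $z$ with leading term $\pm f'(0)^nz^n/n$. If $1+zf$ avoids $(-\infty,0]$, this coefficient is at most $2\pi$ in absolute value. It is therefore enough to write down one such $f$ with $f'(0)\ge e^{\delta^2/\pi^2}$. The resulting bound has an extra factor $n$, which the prediction theorem absorbs.

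\section{Main Theorems and Proofs}

Algorithm~\ref{alg:vaw} is the predictor of \cite{mh26}. Theorem~\ref{thm:vaw} is its standard regret bound, whose short proof is recalled in Appendix~\ref{app:vaw}.

\begin{algorithm}[ht]
\caption{VAW with memory $n$ and regularization $\lambda>0$}\label{alg:vaw}
\begin{algorithmic}[1]
\State $\vec H_0\gets\lambda I_{2n}$ and $\vec v_0\gets0$
\For{$t=1,\dots,T$}
\State Receive $u_t$ and form $\vec a_t\gets(y_{t-1},\dots,y_{t-n},u_t,\dots,u_{t-n+1})$
\State Set $\vec H_t\gets\vec H_{t-1}+\vec a_t\vec a_t^\top$ and output $\hat y_t\gets\vec a_t^\top\vec H_t^{-1}\vec v_{t-1}$
\State Receive $y_t$ and set $\vec v_t\gets\vec v_{t-1}+y_t\vec a_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[VAW regret \cite{aw01,vovk01}]\label{thm:vaw}
If the labels $y_t$ and the entries of the vectors $\vec a_t$ lie in $[-Y,Y]$, then for every $\vec x\in\R^{2n}$,
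\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le\sum_{t=1}^T(\vec x^\top\vec a_t-y_t)^2+\lambda\|\vec x\|_2^2+2nY^2\log(1+TY^2/\lambda).
\]
\end{theorem}

The bound used in \cite{mh26} corresponds to tuning $\lambda$ to the norm of the comparator. We tune it to an explicit upper bound on that norm.

\begin{theorem}[Reduction to a polynomial \cite{mh26}]\label{thm:reduction}
Let $p$ be a real monic polynomial of degree $n\ge1$ with $|p|\le\alpha$ on $W_{\pi-\delta}$ and with coefficients at most $G$ in absolute value. Then Algorithm~\ref{alg:vaw} with memory $n$ and $\lambda=(n^3G^2L^2)^{-1}$ satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le TL^2\alpha^2+O\big(Y^2n\log(nGYL)\big).
\]
The first term can be omitted if $n>T$.
\end{theorem}

\begin{proof}
Diagonalizing $\A$ gives $|\Cm\,q(\A)\B|\le(L/T)\max_{W_{\pi-\delta}}|q|$ for every polynomial $q$. Hence $|\theta_s|\le nGL$ for $s<n$, and $|\theta_s|\le L\alpha/T$ for $s\ge n$. Take $\vec x=(-c_1,\dots,-c_n,\theta_0,\dots,\theta_{n-1})$. Then $\lambda\|\vec x\|_2^2\le2$, and by Eq.~\ref{eqn:usp},
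\[
|y_t-\vec x^\top\vec a_t|=\Big|\sum_{s=n}^t\theta_su_{t-s}\Big|\le L\alpha .
\]
The sum is empty if $n>T$. Now apply Theorem~\ref{thm:vaw} and use $T\le L$.
\end{proof}

It remains to supply $p$. Let $\Cheb_m$ be the Chebyshev polynomial, defined by $\Cheb_m(\cos\xi)=\cos m\xi$.

\begin{lemma}[A Chebyshev polynomial for the wedge]\label{lem:cheb}
Let $n\ge3$, $k=\lfloor n/3\rfloor$ and $\sigma=\sqrt{1-\frac34\sin^2(\delta/2)}$. The formula
\[
p(z)=2(-\sigma^2)^k\,z^{n-k}\,\Cheb_{2k}\Big(\frac{\sin\zeta}{\sigma}\Big),\qquad z=e^{2i\zeta},
\]
defines a real monic polynomial of degree $n$ with
\[
\max_{z\in W_{\pi-\delta}}|p(z)|\le4e^{-n\delta^2/(4\pi^2)},
\qquad
\max_i|c_i|\le2e^{n\delta/3}.
\]
\end{lemma}

\begin{proof}
The polynomial $\Cheb_{2k}$ is even with leading coefficient $2^{2k-1}$, and $\sin^2\zeta=(2-z-z^{-1})/4$. So $p$ is a real monic polynomial of degree $n$, and $p(0)=0$.

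For nonzero $z\in W_{\pi-\delta}$ we may take $\zeta=\phi+i\tau$ with $\tau\ge0$ and $\cos\phi\ge\sin(\delta/2)$. Choose real $\phi',\tau'$ with $\sin\zeta=\sigma\sin(\phi'+i\tau')$, that is,
\[
\sin\phi\cosh\tau=\sigma\sin\phi'\cosh\tau',\qquad
\cos\phi\sinh\tau=\sigma\cos\phi'\sinh\tau'.
\]
Then $|\tau'|\le2\tau$. Otherwise $|\sinh\tau'|>2\sinh\tau$, and $\sin^2\phi'+\cos^2\phi'=1$ would give
\[
\sigma^2=\sin^2\phi\,\frac{\cosh^2\tau}{\cosh^2\tau'}+\cos^2\phi\,\frac{\sinh^2\tau}{\sinh^2\tau'}
<\sin^2\phi+\frac14\cos^2\phi\le\sigma^2 .
\]
Therefore $|\Cheb_{2k}(\sin\zeta/\sigma)|=|\cos(2k(\phi'+i\tau'))|\le e^{4k\tau}=|z|^{-2k}$. Since $n-k\ge2k$, $\sin(\delta/2)\ge\delta/\pi$ and $3k\ge n-2$,
\[
|p(z)|\le2\sigma^{2k}\le2e^{-3k\delta^2/(4\pi^2)}\le4e^{-n\delta^2/(4\pi^2)} .
\]

On the unit circle $\sin\zeta\in[-1,1]$, so there
\[
|p|\le2\sigma^{2k}\,\Cheb_{2k}(1/\sigma)\le2\big(1+\sqrt{1-\sigma^2}\big)^{2k}\le2(1+\delta/2)^{2k}\le2e^{n\delta/3}.
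\]
The $c_i$ are Fourier coefficients of $p$ on this circle and obey the same bound.
\end{proof}

\begin{corollary}[Chebyshev instantiation for wedge spectra]\label{cor:cheb}
With memory $n=4N$, and $\lambda$ as in Theorem~\ref{thm:reduction} for $G=2e^{n\delta/3}$, Algorithm~\ref{alg:vaw} satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t)^2=O\big(Y^2n[n\delta+\log(YL)]\big)=O\Big(\frac{Y^2}{\delta^3}\log^2(TYL)\Big).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:cheb} gives $\alpha\le1/(T^2L)$, so $TL^2\alpha^2\le1$. Also $\log n\le\sqrt n\le n\delta$, so $\log(nG)=O(n\delta)$. Apply Theorem~\ref{thm:reduction} and use $N=O(\delta^{-2}\log(TYL))$.
\end{proof}

For memory exactly $N$ we use the next lemma in place of Lemma~\ref{lem:cheb}. It is proved in Appendix~\ref{app:sharp}.

\begin{lemma}[The sharp exponent]\label{lem:sharp}
Let $\eta=\delta/\pi$. In each degree $n\ge1$ there is a real monic polynomial $p$ with
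\[
\max_{z\in W_{\pi-\delta}}|p(z)|\le2\pi n\,e^{-n\eta^2},
\qquad
\max_i|c_i|\le n(4/\eta)^{2n\eta}.
\]
\end{lemma}

\begin{corollary}[Main result: the theorem of Marsden and Hazan]\label{cor:main}
With memory $n=N$, and $\lambda$ as in Theorem~\ref{thm:reduction} for $G=n(4/\eta)^{2n\eta}$, Algorithm~\ref{alg:vaw} satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t)^2=O\big(Y^2n[n+\log(YL)]\big)=O\Big(\frac{Y^2}{\delta^4}\log^2(TYL)\Big).
\]
Moreover, $\delta^{-4}$ can be replaced by $\delta^{-3}\log(4\pi/\delta)$ in the final bound on the error.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to the polynomial of Lemma~\ref{lem:sharp}. The first term is absent if $n>T$, and otherwise it is at most $\pi^2n^2/(4T^3)\le3$. Since $\log n\le\sqrt n\le n\eta$, the total error is
\[
O\big(Y^2n[n\eta\log(4/\eta)+\log(YL)]\big).
\]
All the claims follow from $\eta\log(4/\eta)\le\log4$ and $N=O(\delta^{-2}\log(TYL))$.
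\end{proof}

\section{Conclusion}

\paragraph{Summary} Chebyshev polynomials suffice for dimension-free prediction on every wedge, with memory $O(\delta^{-2}\log(TL))$. The exact memory length of \cite{mh26} follows from a bounded logarithm. Both routes improve the dependence of the error on $\delta$.

\paragraph{Limitations} The trigonometric proof alone loses a factor four in the memory. As in \cite{mh26}, the system is noiseless and diagonalizable, the outputs are bounded, and the parameters of the algorithm depend on $\delta$, $T$ and $L$.

\paragraph{Future Directions} We do not know whether $\delta^{-3}$ is the best possible dependence for this algorithm.

\appendix

\section{Proof of Theorem \ref{thm:vaw}}\label{app:vaw}

This is the usual argument \cite{aw01,vovk01}.

\begin{proof}
Put $\ell_t=\vec a_t^\top\vec H_t^{-1}\vec a_t=1-\det\vec H_{t-1}/\det\vec H_t\in[0,1)$ and
\[
\Phi_t=\min_{\vec x}\Big\{\lambda\|\vec x\|_2^2+\sum_{s=1}^t(\vec x^\top\vec a_s-y_s)^2\Big\}
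=\sum_{s=1}^ty_s^2-\vec v_t^\top\vec H_t^{-1}\vec v_t .
\]
The Sherman--Morrison formula $\vec H_{t-1}^{-1}=\vec H_t^{-1}+\vec H_t^{-1}\vec a_t\vec a_t^\top\vec H_t^{-1}/(1-\ell_t)$ gives
\[
\Phi_t-\Phi_{t-1}=y_t^2-2y_t\hat y_t+\frac{\hat y_t^2}{1-\ell_t}-y_t^2\ell_t\ge(\hat y_t-y_t)^2-Y^2\ell_t .
\]
Sum over $t$. Since $\ell_t\le-\log(1-\ell_t)$, we have $\sum_t\ell_t\le\log\det(\vec H_T/\lambda)$. By the arithmetic--geometric mean inequality for the eigenvalues, this is at most $2n\log(1+TY^2/\lambda)$.
\end{proof}

\section{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}

\begin{proof}
All branches are principal. For $|w|<1$ define $f(w)=g(s(w))$, where
\[
s(w)=\sqrt{\eta^2+(1-\eta^2)\Big(\frac{1-w}{1+w}\Big)^2},
\qquad
g(s)=\frac{1-s}{1+s}\Big(\frac{s+\eta}{s-\eta}\Big)^{\eta}.
\]
Since $\frac{1-w}{1+w}$ has positive real part, the radicand avoids $(-\infty,\eta^2]$. So $s(w)$ lies in $D=\{\operatorname{Re}s>0\}\setminus(0,\eta]$, where $g$ is analytic. Thus $f$ is analytic with real Taylor coefficients, $f(0)=0$, and
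\[
f'(0)=g'(1)s'(0)=(1-\eta^2)\Big(\frac{1+\eta}{1-\eta}\Big)^\eta
=\exp\int_0^\eta\log\frac{1+x}{1-x}\,dx\ \ge\ e^{\eta^2},
\]
because the integrand is at least $2x$.

\medskip\noindent\textbf{Part I: Omitted values.}
We show that $g(D)$ misses the connected open set $U=\{\xi:|\xi|>1,\ |\arg\xi|>\delta\}$. As $s$ tends to the imaginary axis or to infinity, $|g(s)|\to1$. As $s$ tends to a point of $(0,\eta]$, the first factor of $g$ has a positive limit, so $\limsup|\arg g(s)|\le\pi\eta=\delta$. Hence $g$ has no boundary limit in $U$, and $g(D)\cap U$ is closed in $U$. It is also open, by the open mapping theorem. It misses large negative numbers, because $|g(s)|\to\infty$ forces $s\to\eta$. It is therefore empty. Being open, $g(D)$ misses $\overline U$ as well.

\medskip\noindent\textbf{Part II: The polynomial.}
Write $[w^n]$ for the coefficient of $w^n$, and let
\[
q(z)=[w^n]\log(1+zf(w))=\sum_{j=1}^n\frac{(-1)^{j-1}z^j}{j}\,[w^n]f(w)^j,
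\qquad
p(z)=\frac{(-1)^{n-1}n}{f'(0)^n}\,q(z).
\]
Then $p$ is real and monic of degree $n$. For $z\in W_{\pi-\delta}$, the function $1+zf$ avoids $(-\infty,0]$, since $zf(w)\le-1$ would put $f(w)$ in $\overline U$. So $F=\log(1+zf)$ is analytic in the unit disk with $|\operatorname{Im}F|<\pi$. For $0<r<1$,
\[
r^n|q(z)|=\Big|\frac1\pi\int_0^{2\pi}\operatorname{Im}F(re^{i\omega})\,e^{-in\omega}\,d\omega\Big|\le2\pi .
\]
Letting $r\to1$ gives $|p(z)|\le2\pi n\,e^{-n\eta^2}$.

\medskip\noindent\textbf{Part III: The coefficients.}
On $D$ we have $|1-s|\le|1+s|$ and $|s+\eta|\le|1+s|$. Hence on the circle $|w|=e^{-\eta}$,
\[
|f(w)|\le\Big|\frac{(1-s)(s+\eta)}{(1+s)(s-\eta)}\Big|^\eta
\le\Big|\frac{1-s^2}{s^2-\eta^2}\Big|^\eta
=\Big|\frac{4w}{(1-w)^2}\Big|^\eta
\le\Big(\sinh\frac\eta2\Big)^{-2\eta}
\le\Big(\frac2\eta\Big)^{2\eta}.
\]
Cauchy's estimate gives $|[w^n]f^j|\le e^{n\eta}(2/\eta)^{2n\eta}\le(4/\eta)^{2n\eta}$ for $j\le n$. As $f'(0)\ge1$, the coefficients of $p$ are at most $n(4/\eta)^{2n\eta}$ in absolute value.
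\end{proof}

\end{document}
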